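\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage[american]{babel}
\usepackage{parskip,amssymb,amsfonts,amsmath,mathtools,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Few}{\mathrm{Few}}
\newcommand{\Near}{\mathrm{Near}}

\title{A sharp threshold for reconstructing hypergraphs from higher order co-occurrence tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order $k$ \emph{co-occurrence tensor} of a hypergraph counts the edges through each set of at most $k$ nodes. For every fixed $k\ge2$, we show that these counts stop determining a uniformly random hypergraph on $n$ nodes at $(k-1)n^{k-1}\log_2 n/(2\cdot k!)$ edges. Below this threshold the tensor determines every edge exactly. Above it, the tensor holds a vanishing fraction of the information in any given edge. The same number is the sharp threshold for recovering random sign vectors from the sum of their $k$th tensor powers. The proof is an induction on the order by means of \emph{face-splitting products}.
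\end{abstract}

Higher order co-occurrences are collected because pairwise counts lose some of the structure of a hypergraph. \cite{Bischof} arranged the counts of order $k$ into a tensor $\C^k_{\I}$, computed it from a face-splitting power of the incidence matrix $\I$, and proposed it as a source of embeddings. This leaves open how much of the hypergraph each order retains, and at which order nothing more is lost.

We answer both questions for $m$ independent, uniformly random edges on $n$ nodes. The answer changes abruptly when $m$ passes
\begin{equation*}
    m_k(n)=\frac{k-1}{2\cdot k!}\,n^{k-1}\log_2 n .
\end{equation*}
For $m\le(1-\varepsilon)m_k(n)$, almost every hypergraph is the only one with $m$ edges and its tensor. For $m\ge(1+\varepsilon)m_k(n)$, no procedure can even approximate a positive fraction of the edges (Theorem \ref{main}). The number $m_k(n)$ is where the $mn$ bits of the hypergraph equal the sum of the entropies of the individual counts, so to first order the counts waste nothing. For $k\ge3$ it exceeds the generic symmetric rank by a factor of order $\log n$, which puts it outside the range of algebraic identifiability theorems.

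The main idea is to add nodes one at a time, and to divide each new count into leading and trailing digits. The leading digits pay for the incidences of the new node. The trailing digits of many new nodes together form a face-split tensor of one order less, which by induction pays for additional edges. This leaves a short list of candidate hypergraphs, and a rigidity argument reduces the list to one. Appendix \ref{A1} has a small example and the sizes involved when $k=3$.

\section*{Acknowledgements}

Several tools below are adapted from earlier work. Recovering one unknown column from linear counts is the coin weighing problem of \cite{ER}. Face-splitting products were used to recover one column from marginals, the others being known, by \cite{KRSU} and \cite{Rud}. Lemma \ref{bias} uses Weyl differencing, and is an analog on the torus of the count of biased polynomials in \cite{KLP}. Lemma \ref{rip} is of a known type, see \cite{GLPT}, and we prove only the form we need. The use of many copies to absorb a dependent summand in Theorem \ref{entropy} is modeled on the analysis of mergers in \cite{LRVW}. The proof of Theorem \ref{unique} uses arguments on spans of sign vectors from \cite{Odl}.

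\section{Sign tensors and weighing designs}

The order $k\ge2$ is fixed, and logarithms and entropies are in base $2$. We write $|w|$ for the number of nonzero entries of a vector or matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\V=\{0,\pm1,\pm2\}^m$. A \emph{random sign matrix} has independent uniform entries in $\{\pm1\}$, and \emph{whp} means with probability tending to one.

\begin{definition}
    A \emph{hypergraph} is a multiset of $m$ edges $s_1,\dots,s_m\subseteq\{1,\dots,n\}$. Its incidence matrix $\I\in\{0,1\}^{m\times n}$ has one row per edge, and its \emph{co-occurrence tensor} $\C^k_\I$ has $(j_1,\dots,j_k)$ entry $\sum_i\I_{ij_1}\cdots\I_{ij_k}$. Indices may repeat.

    The \emph{face-splitting product} $A\bullet B$ of two matrices with $m$ rows has as its columns all entrywise products of a column of $A$ with a column of $B$.
\end{definition}

\begin{definition}
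    For $X\in\{\pm1\}^{m\times n}$, write $X_j$ for a column, $X_J$ for a set of columns, $X_{I,J}$ for a submatrix, and $X^S$ for the entrywise product of the columns in $S$. Let $X^{[d]}$ have the columns $X^S$, for all sets $S$ of size $d$; these are the columns of the $d$th face-splitting power with increasing indices. In particular $X^{[0]}=\one$. Put
    \begin{equation*}
        T_d(X)=(X^{[d]})^T\one .
    \end{equation*}
\end{definition}

Thus $T_k(X)$ lists the entries with distinct indices of $\sum_i x_i^{\otimes k}$, where $x_i$ are the rows of $X$. For a column $j\notin J$,
\begin{equation}\label{column}
    \big(T_k(X)_{S\cup\{j\}}\big)_{S\subseteq J}=(X_J^{[k-1]})^TX_j .
\end{equation}

\begin{lemma}\label{signs}
    Let $X$ have entries $2\I_{ij}-1$. Given $m$, the tensor $\C^k_\I$ and the list $T_1(X),\dots,T_k(X)$ determine each other.
\end{lemma}

\begin{proof}
    Expand $\prod_{j\in S}(2\I_{ij}-1)$ and $\prod_{j\in S}(1+X_{ij})/2$, and sum over $i$.
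\end{proof}

We first study linear systems like (\ref{column}) when their matrix is known.

\begin{definition}
    A \emph{design} is a random matrix
    \begin{equation*}
        \Psi=A_1\bullet\dots\bullet A_{k-d}\bullet X^{[d-1]},\qquad 1\le d\le k,
    \end{equation*}
    whose \emph{factors} $A_1,\dots,A_{k-d},X$ are independent random sign matrices with $m$ rows. The factor $X$ is absent when $d=1$. We write $N$ for the number of columns of $\Psi$, and put $s_0=s_0(N)=N/\log^{3k}N$.
\end{definition}

In this section $N\to\infty$, and each factor has at least $N^{c_0}$ columns for a fixed $c_0>0$. The estimates are uniform over such designs. The rows of a design are independent, and the entries of a row are distinct monomials of degree $k-1$ in independent signs. Let $e(x)=\exp(2\pi ix)$.

\begin{lemma}\label{bias}
    Let $\psi$ be a row of a design, and $\hat\psi(\theta)=\E\,e(\langle\theta,\psi\rangle)$. For fixed $\gamma>0$, the set of $\theta\in(\mathbb{R}/\mathbb{Z})^N$ with $|\hat\psi(\theta)|\ge\gamma$ has measure at most $N^{-(1/2-o(1))N}$.
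\end{lemma}

\begin{proof}
    Put $h=k-1$. Divide the signs from which $\psi$ is built into $h$ groups: one for each $A_i$, and $d-1$ groups of prescribed, nearly equal sizes for $X$. Their sizes satisfy $n_1\cdots n_h\asymp N$. Call a monomial \emph{transversal} if it uses one sign from each group. Apply Cauchy--Schwarz once in each group. Every other monomial misses a group and cancels, leaving
    \begin{equation}\label{weyl}
        \gamma^{2^h}\le\E\,e\Big(2^h\sum_{j_1,\dots,j_h}\theta_{j_1\dots j_h}\,\eta^1_{j_1}\cdots\eta^h_{j_h}\Big),
    \end{equation}
    where the $\eta$'s are independent, each half the difference of two independent signs.

    Suppose that $u_1,\dots,u_n$ are real random variables, independent of $\eta_1,\dots,\eta_n$, with $\E\,e(\sum_j\eta_ju_j)\ge\delta$ for a fixed $\delta>0$. Let $\langle u\rangle$ be the distance from $u$ to $\mathbb{Z}$. Since $\E_\eta e(\eta u)=\cos^2\pi u\le\exp(-\langle u\rangle^2)$, the event $\mathcal{E}=\{\sum_j\langle u_j\rangle^2\le\ln(2/\delta)\}$ has probability at least $\delta/2$. Let $\lambda$ be the difference of two new independent uniform elements of $\{1,\dots,L\}$, where $L=\lceil\sqrt n/\log n\rceil$. Then $\E_\lambda e(\lambda u)\ge\max(0,1-2\pi^2L^2\langle u\rangle^2)$, so
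    \begin{equation*}
        \E\,e(\lambda u_j)\ge\delta/2-2\pi^2L^2\,\E\big[1_{\mathcal{E}}\langle u_j\rangle^2\big].
    \end{equation*}
    The subtracted terms sum to $O(L^2)=o(n)$. Hence $\E\,e(\lambda u_j)\ge\delta/4$ for all but $o(n)$ indices $j$.

    Apply this to each group in (\ref{weyl}) in turn. All but $o(N)$ of the transversal coefficients lie in
    \begin{equation*}
        B=\{\alpha\in\mathbb{R}/\mathbb{Z}:\ \E\,e(2^h\lambda_1\cdots\lambda_h\alpha)\ge\gamma^{2^h}/4^h\}.
    \end{equation*}
    The set $B$ depends only on the group sizes, and each monomial is transversal for a fraction of the groupings that is bounded below. So all but $o(N)$ coordinates of $\theta$ lie in $B$.

    The product $\lambda_1\cdots\lambda_h$ vanishes with probability $o(1)$. By the divisor bound, it takes any given nonzero value with probability at most $N^{o(1)}/(L_1\cdots L_h)=N^{-1/2+o(1)}$. Parseval's identity, applied to the nonzero frequencies, shows that $B$ has measure at most $N^{-1/2+o(1)}$. Now sum over the at most $2^N$ sets of exceptional coordinates.
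\end{proof}

\begin{lemma}\label{dense}
    Fix $\delta>0$. If $w\in\V$, $|w|\ge\delta N\log N$ and $q\ge1$, then
    \begin{equation*}
        \Prob\big(\|\Psi^Tw\|\le q\sqrt N\big)\le\big(qN^{-1/2+o(1)}\big)^N .
    \end{equation*}
\end{lemma}

\begin{proof}
    At least half of the nonzero $w_i$ have the same absolute value, and doubling preserves measure on the torus. For each $v$, Fourier inversion and Lemma \ref{bias} with $\gamma=2^{-1/\delta}$ give
    \begin{equation*}
        \Prob(\Psi^Tw=v)\le\int|\hat\psi(\theta)|^{|w|/2}d\theta\le N^{-(1/2-o(1))N}+N^{-N/2}.
    \end{equation*}
    A ball of radius $q\sqrt N$ contains $O(q)^N$ integer points.
\end{proof}

\begin{lemma}\label{sparse}
    Fix $0<c<1/2$ and let $m\le N\log N$. There is $\delta>0$ for which the following hold.
    \begin{enumerate}
        \item[(a)] With probability $1-N^{-\omega(1)}$, $\|\Psi^Tw\|>N^{1-c}$ for all $w\in\V$ with $s_0\le|w|\le\delta N\log N$.
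        \item[(b)] Let $\Psi=X^{[k-1]}$, where $X$ has $n$ columns. With probability $1-2^{-\Omega(n)}$, $\Psi^Tw\ne0$ for all $w\in\V$ with $0<|w|\le\delta N\log N$.
        \item[(c)] If in (b) also $m\le0.3N\log N$, then $\Psi^T$ is injective on $\{\pm1\}^m$ with probability $1-2^{-\Omega(n)}$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Fix $w$ with $|w|=s\le\delta N\log N$, where $s\ge s_0$ in (a) and $s\ge\sqrt n$ in (b). Put $K=\lceil(N\log N/s)^{1/(k-1)}\rceil$. Cut the columns of each factor into $K$ equal groups, discarding remainders. This gives $K$ independent designs inside $\Psi$, each with $N'\asymp s/\log N$ columns. Thus $N'\log N'\asymp s$, with constants independent of $\delta$.

    Apply Lemma \ref{dense} to each of them, with $q=N^{1-c}/\sqrt{N'}=N'^{\,1/2-c+o(1)}$ in (a) and $q=1$ in (b). The assertion fails at $w$ with probability at most $2^{-c_1sK}$, where $c_1>0$ is independent of $\delta$. There are at most $\binom ms4^s\le(11K^{k-1})^s$ choices of $w$. For small $\delta$ the number $K$ is large, and the union bound is at most $2^{-c_1sK/2}$. This suffices in both cases, as $sK\ge s_0$ in (a), and $sK\ge N^{1/(k-1)}=\Omega(n)$ in (b).

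    For $0<s<\sqrt n$ in (b), take $\lfloor n/(k-1)\rfloor$ disjoint sets $S$. The sums $\langle X^S,w\rangle$ are independent, and each vanishes with probability at most $1/2$. There are only $2^{o(n)}$ such $w$.

    Part (c) follows from (b) and Lemma \ref{dense}, since $3^m\le N^{0.48N}$.
\end{proof}

\begin{lemma}\label{rip}
    Let $m\le N^3$. With probability $1-N^{-\omega(1)}$,
    \begin{gather}
        \big|\,\|\Psi^Tw\|^2-N\|w\|^2\big|\le N\|w\|^2/\log N\quad\text{for all }w\in\V\text{ with }|w|\le2s_0,\label{isometry}\\
        \|\Psi\|\le\sqrt{m+N}\,\log^{k+1}N.\label{norm}
    \end{gather}
\end{lemma}

\begin{proof}
    Bonami's inequality states that $\|f\|_p\le(p-1)^{h/2}\|f\|_2$ for $p\ge2$ and a polynomial $f$ of degree $h$ in random signs; see \cite{OD}. Take $p=\log^2N$ and $\tau=2\log^{k-1}N$. For a row $\psi_i$ and a fixed vector $v$ we get $\Prob(|\langle\psi_i,v\rangle|>\tau\|v\|)\le2^{-p}$. Call an index $i$ outside the support of $w$ \emph{exceptional} for $w$ if this event occurs with $v=\Psi^Tw$. Outside probability $\sum_{s\ge1}(4m)^s(m2^{-p})^{s/2}=N^{-\omega(1)}$, every nonzero $w\in\V$ has fewer than $|w|/2$ exceptional indices.

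    Let $K_s$ be the maximum of $\|\Psi^Tw\|$ over $w\in\V$ with $|w|\le s$. Take $w,w'\in\V$ with disjoint supports of total size at most $s$. Delete from $w'$ the indices not exceptional for $w$. This changes $\langle\Psi^Tw,\Psi^Tw'\rangle$ by at most $2\tau K_s$ per index, and leaves fewer than $|w|/2$ indices. Exchange the two vectors and repeat until one of them vanishes. Hence $|\langle\Psi^Tw,\Psi^Tw'\rangle|\le2\tau sK_s$.

    For $|w|\le s$, the quantity $\|\Psi^Tw\|^2-N\|w\|^2$ is four times the mean of such an inner product over a random splitting of the support of $w$. Its absolute value is therefore at most $8\tau sK_s$. So $K_s^2\le4sN+8\tau sK_s$, whence $K_s\le2\sqrt{sN}+8\tau s$. Substituting this back, with $s=|w|$, proves (\ref{isometry}).

    A unit vector whose absolute entries are $v_1\ge\dots\ge v_m\ge v_{m+1}=0$ equals $\sum_j(v_j-v_{j+1})w^{(j)}$ with $w^{(j)}\in\V$ and $|w^{(j)}|\le j$. Since $v_j\le j^{-1/2}$, we have $\sum_j(v_j-v_{j+1})\sqrt j\le1+\ln m$. The bound on $K_j$ now gives (\ref{norm}).
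\end{proof}

Together these say that a design weighs coins at the optimal rate, even when only the leading digits of the weights are read.

\begin{lemma}\label{weigh}
    Fix $0<c<1/2$. Let $1\le q\le N^{1/2-c}$ and $m\le(1-c)N\log(\sqrt N/q)$. Let $z$ be a random sign vector independent of $\Psi$. With probability $1-N^{-\omega(1)}$, every sign vector $z'$ with $\|\Psi^T(z-z')\|_\infty\le q$ has $|z-z'|<q^2$.
\end{lemma}

\begin{proof}
    Put $w=(z-z')/2$, so $\|\Psi^Tw\|\le q\sqrt N/2$. Lemma \ref{sparse}(a) excludes $s_0\le|w|\le\delta N\log N$. Given $z$, Lemma \ref{dense} and a union bound over the $2^m$ vectors $z'$ exclude larger $|w|$. Then (\ref{isometry}) gives $|w|\le q^2/2$.
\end{proof}

\section{Entropy via face-splitting}

Now all columns of $X$ are unknown. To set up an induction, we allow some modes of the tensor to be filled by known random matrices.

\begin{definition}
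    Let $r$ be a large integer, and $\ell=\frac{k-1}{2}\log r$. For $1\le d\le k$ let $A=A_1\bullet\dots\bullet A_{k-d}$, where the $A_i$ are independent $m\times r$ random sign matrices, and $A=\one$ if $d=k$. For an independent $m\times n$ random sign matrix $X$, put
    \begin{equation*}
        F_d(m,n)=H\big(X\mid A,\ A^TX^{[d]}\big),\qquad M_d(n)=\ell\,r^{k-d}\frac{n^{d-1}}{(d-1)!}.
    \end{equation*}
\end{definition}

For $d\ge2$ the derivative of $M_d$ is $M_{d-1}/r$. This is the source of the sharp constant.

\begin{theorem}\label{entropy}
    Fix $0<\rho<1$ and $a>0$. There is $c>0$ such that, for large $r$,
    \begin{equation*}
        F_d(m,n)\le r^{-c}\,nM_d(n)\qquad\text{whenever } ar^k\le n\le r^k\text{ and }m\le\rho M_d(n).
    \end{equation*}
\end{theorem}

\begin{proof}
    If $d=1$, then $A$ is a design with $N=r^{k-1}$, and $M_1=N\log\sqrt N$. Apply Lemma \ref{weigh} with $q=1$ to each column of $X$.

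    Let $d\ge2$, and assume the theorem for $d-1$ and all $\rho,a$. Fix $\rho<\rho_1<\rho_2<1$ and $\varepsilon=(\rho_1-\rho)/4$. Call a quantity \emph{negligible} if it is at most $r^{-\Omega(1)}M_d(n)$, and write $\Delta$ for any such quantity. Put $b=b_t=\lfloor\rho_1M_{d-1}(t)\rfloor$. We claim that, uniformly for $\varepsilon n\le t<n$ and $b\le m\le\rho_1M_d(t)$,
    \begin{equation}\label{step}
        F_d(m,t+1)\le\Big(1-\frac1r\Big)F_d(m,t)+\frac1rF_d(m-b,t)+\Delta .
    \end{equation}

    Let $X$ have $t$ columns, let $W=(A,A^TX^{[d]})$, and append a random column $z$. The new counts are $Y=\Psi^Tz$, where $\Psi=A\bullet X^{[d-1]}$. By the chain rule,
    \begin{equation}\label{chain}
        F_d(m,t+1)=F_d(m,t)+m-H(Y\mid W).
    \end{equation}
    The design $\Psi$ has $N\asymp r^{d(k-1)}$ columns, and $M_d(t)=(1+o(1))N\ell$ and $b\asymp N\ell\,2^{-2\ell}$. Put $q=\lceil\sqrt N\,2^{-\rho_2\ell}\rceil$. Then Lemma \ref{weigh} applies with this $q$, and both $q^2/N$ and $\sqrt b/q$ are $r^{-\Omega(1)}$.

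    \emph{Leading digits.} Let $u$ be an independent uniform element of $\{0,\dots,q-1\}$, and let $\hat Y=\lfloor(Y+u\one)/q\rfloor$ entrywise. By Lemma \ref{weigh}, outside probability $N^{-\omega(1)}$, at most $(m+1)^{q^2}$ sign vectors produce the same $\hat Y$ as $z$. So
    \begin{equation}\label{leading}
        H(\hat Y\mid W,u)\ge H(\hat Y\mid A,X,u)\ge m-\Delta .
    \end{equation}

    \emph{Trailing digits.} Let a bar denote restriction to the first $b$ rows, and write $Y=Y_1+Y_0$ with $Y_1=\bar\Psi^T\bar z$. An entry of $Y_1$ has mean absolute value at most $\sqrt b$. So an entry of $\hat Y$ differs from that of $\lfloor(Y_0+u\one)/q\rfloor$ with probability at most $\sqrt b/q$. It has at most $2m+1$ values, and Fano's inequality shows that $H(\hat Y\mid Y_0,u)$ is negligible. Conditioning on $Y_0$ gives
    \begin{equation}\label{trailing}
        H(Y\mid\hat Y,W,u)\ge H(Y_1\mid Y_0,W)-\Delta .
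    \end{equation}

    \emph{Many copies.} Let $Z$ be a new $b\times r$ random sign matrix, and $V=\bar\Psi^TZ$. Each column of $V$ has the same joint law with $(Y_0,W)$ as $Y_1$ does. Moreover, the entries of $V$ are exactly those of
    \begin{equation*}
        (\bar A\bullet Z)^T\bar X^{[d-1]},
    \end{equation*}
    the observation in the problem of order $d-1$. Therefore
    \begin{align*}
        r\,H(Y_1\mid Y_0,W)&\ge H(V\mid Y_0,W)\ge H(V\mid W,Z)-H(Y_0)\\
        &=H(\bar X\mid W)-H(\bar X\mid V,W,Z)-H(Y_0)\\
        &\ge H(\bar X\mid W)-F_{d-1}(b,t)-N\log(2m+1).
    \end{align*}
    After division by $r$ the last term is negligible. So is the one before it, by induction and the identity $tM_{d-1}(t)/r=(d-1)M_d(t)$. Once $\bar X$ is known, its contribution can be subtracted from the counts, so $H(\bar X\mid W)=F_d(m,t)-F_d(m-b,t)$. Adding (\ref{leading}) and (\ref{trailing}) now gives
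    \begin{equation*}
        H(Y\mid W)\ge m+\frac1r\big(F_d(m,t)-F_d(m-b,t)\big)-\Delta ,
    \end{equation*}
    and (\ref{step}) follows from (\ref{chain}).

    \emph{Iteration.} Let $m\le\rho M_d(n)$. Run a walk backwards from $\mu_n=m$, setting $\mu_t=\mu_{t+1}-b_t$ with probability $1/r$, and $\mu_t=\mu_{t+1}$ otherwise. Its mean decrease by time $t$ is $\rho_1(M_d(n)-M_d(t))+o(M_d(n))$. Since $b_n=O(r^{1-k}M_d(n))$, its variance is at most $nb_n^2/r=O(r^{1-k}M_d(n)^2)$. By Kolmogorov's inequality, outside probability $O(r^{1-k})$,
    \begin{equation}\label{walk}
        \mu_t\le\rho_1M_d(t)-2\varepsilon M_d(n)\qquad\text{for all }\varepsilon n\le t\le n .
    \end{equation}
    The right side is negative at $t=\lceil\varepsilon n\rceil$. Stop the walk at the first time $\sigma$ at which $\mu_\sigma<b_n$ or the inequality in (\ref{walk}) fails. Every step taken satisfies the hypotheses of (\ref{step}), so
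    \begin{equation*}
        F_d(m,n)\le\E F_d(\mu_\sigma,\sigma)+n\Delta\le nb_n+O(r^{1-k})mn+n\Delta .
    \end{equation*}
    This is the required bound.
\end{proof}

Take $d=k$ and $r=\lceil n^{1/k}\rceil$, so that $M_k(n)=(1+o(1))m_k(n)$. For every $\rho<1$ we obtain $c>0$ such that, for large $n$,
\begin{equation}\label{list}
    H\big(X\mid T_k(X)\big)\le n^{k-c}\qquad\text{whenever }m\le\rho\,m_k(n).
\end{equation}

\section{Rigidity and uniqueness}

The bound (\ref{list}) limits the number of matrices with a given tensor, but does not say that they resemble each other. We show that few candidates must be close together, that close candidates must be fewer still, and iterate.

Fix $\rho_0<1$. Call a sequence $m=m(n)$ \emph{subcritical} if $m/m_k(n)$ has a limit in $(0,\rho_0)$. Until Theorem \ref{unique}, $m$ is subcritical. Write $\Phi=X^{[k-1]}$, $\Phi'=X'^{[k-1]}$ and $N=\binom n{k-1}$. Note that $m_k(n)=(1+o(1))N\log N/(2k)$.

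\begin{definition}
    Let $G$ be the group of $m\times m$ permutation matrices if $k$ is odd, and of signed permutation matrices if $k$ is even. Thus $T_k(gX)=T_k(X)$ and $(gX)^{[k-1]}=g\Phi$ for $g\in G$.

    A sign matrix $X$ is \emph{regular} if
    \begin{enumerate}
        \item[(R1)] $\Phi$ satisfies (\ref{isometry}) and (\ref{norm});
        \item[(R2)] $\Phi^T$ is injective on $\{\pm1\}^m$;
        \item[(R3)] for every vector $v$, the following subset of $\{\pm1\}^m$ has density at most $2^{1-s_0/2}$:
        \[ Z_v(X)=\{z:\ \Phi^T(z-\tilde z)=v\text{ for some sign vector }\tilde z\text{ with }|z-\tilde z|\ge s_0\}. \]
    \end{enumerate}
    It is \emph{robust} if $(X_J^{[k-1]})^T$ is injective on $\{\pm1\}^m$ for every $J$ omitting at most $n/\log^2n$ columns.
\end{definition}

Both properties are invariant under $G$. Injectivity implies that no two rows agree up to sign.

\begin{lemma}\label{typical}
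    A random sign matrix is whp regular and robust.
\end{lemma}

\begin{proof}
    Lemma \ref{rip} gives (R1). Lemma \ref{sparse}(c), with a union bound over $2^{o(n)}$ sets $J$, gives (R2) and robustness.

    Call a pair of sign vectors $(z,y)$ \emph{bad} if there are sign vectors $\tilde z,\tilde y$ for which $w=(z-\tilde z-y+\tilde y)/2\in\V$ is nonzero and $\Phi^Tw=0$. Whp this forces $|w|>\delta N\log N$, by Lemma \ref{sparse}(b). By Lemma \ref{dense}, the expected density of pairs made bad by such a $w$ is at most $4^mN^{-(1/2-o(1))N}=N^{-\Omega(N)}$. So whp the bad pairs have density at most $2^{-s_0}$.

    Choose a witness $\tilde z$ for each $z\in Z_v(X)$. If $z,y\in Z_v(X)$ and $(z,y)$ is not bad, then $z-\tilde z=y-\tilde y$. Hence $y$ agrees with $z$ in the at least $s_0$ places where $z\ne\tilde z$. The squared density of $Z_v(X)$ is therefore at most $2\cdot2^{-s_0}$.
\end{proof}

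Given regular $X$ and $X'$, call a sign vector $z'$ the \emph{partner} of a sign vector $z$ if $\Phi^Tz=\Phi'^Tz'$. By (R2), this is a partial bijection. By (\ref{column}), two matrices with the same tensor can only be extended by partners. The next lemma says that partners are either rare or essentially given by a relabeling of the rows.

\begin{lemma}\label{rigid}
    There is a constant $C$ such that the following holds for large $n$, with $\Lambda=\log^Cn$. For any regular $X,X'$ there is $g\in G$ such that, for a random sign vector $z$ and all $u\ge0$,
    \begin{equation*}
        \Prob\big(z\text{ has a partner }z'\text{ and }|g^{-1}z'-z|\ge u\big)\le\Lambda\,2^{-u/\Lambda}.
    \end{equation*}
\end{lemma}

\begin{proof}
    \emph{The relabeling.} Put $Q=\Phi'\Phi^T/N$ and $\Gamma=\Phi'\Phi'^T/N$. Let $\Pi_{il}$ be the sign of $Q_{il}$ when $|Q_{il}|\ge3/4$, and $0$ otherwise. By (\ref{isometry}), distinct rows of $\Phi$ have inner product $o(N)$, and likewise for $\Phi'$. As $3/2>\sqrt2$, Cauchy--Schwarz shows that $\Pi$ has at most one nonzero entry in each row and column. Also $Q_{il}=(\langle x'_i,x_l\rangle/n)^{k-1}+O(1/n)$, so $\Pi$ has no negative entry when $k$ is odd. Extend $\Pi$ to an element $g\in G$. Call $l$ \emph{matched} if column $l$ of $\Pi$ is nonzero.

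    The entries of $D=Q-\Gamma\Pi$ have absolute value at most $3/4+o(1)$, and $\|D\|\le\kappa:=4\log^{2k+3}N$ by (\ref{norm}). For $w,w'\in\{0,\pm1\}^m$ with $|w|,|w'|\le s_0$, we claim that
    \begin{equation}\label{local}
        \Phi^Tw=\Phi'^Tw'\quad\text{and}\quad\|Dw\|_\infty\le0.9\qquad\Longrightarrow\qquad w'=\Pi w .
    \end{equation}
    Indeed, $y=w'-\Pi w\in\V$ satisfies $\Gamma y=Dw$. By (\ref{isometry}) and integrality,
    \begin{equation*}
        (1-o(1))\|y\|^2\le y^T\Gamma y\le0.9\|y\|_1\le0.9\|y\|^2,
    \end{equation*}
    so $y=0$.

    \emph{Coloring.} Write $D=D_1+D_0$, where $D_1$ keeps the entries of absolute value above $\log^{-2}n$. Each row and column of $D_1$ has at most $\kappa^2\log^4n$ nonzero entries. Greedy coloring divides the column indices into $\chi\le2(\kappa^4\log^8n+1)$ classes, so that each row of $D_1$ has at most one nonzero entry in each class, and each class is entirely matched or entirely unmatched.

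    For $z$ with a partner, let $E(z)$ be the support of $g^{-1}z'-z$. Fix a class $B$, and let $\mathcal{Z}$ be the set of $z$ for which $E(z)\cap B$ has at least $u/\chi$ elements. It suffices to bound the density of $\mathcal{Z}$. Put $\beta=(\kappa\log n)^{-2}$, so that $\beta m=o(s_0)$, and choose $C$ with $\Lambda\ge16\chi/\beta$. We may assume $16\chi/\beta\le u\le m$, since the lemma is otherwise trivial.

    \emph{Sampling.} Include each element of $B$ in a set $R$ independently with probability $\beta$. Let $z_R$ be $z$ with the entries outside $R$ set to zero. For each fixed $z\in\mathcal{Z}$, with probability at least $1/2$,
    \begin{equation}\label{good}
        \#(E(z)\cap R)\ge\frac{\beta u}{2\chi},\qquad\|D_0(z_R-\beta z_B)\|_\infty\le0.05,\qquad\#R\le\frac{s_0}{10}.
    \end{equation}
    The first condition fails with probability at most $\exp(-2)$, by Chernoff's bound. In the second, each coordinate is a sum of independent centered terms bounded by $\log^{-2}n$, with total variance at most $\beta\kappa^2=\log^{-2}n$. Bernstein's inequality bounds its failure probability by $2m\exp(-\Omega(\log^2n))$. The third fails with probability $o(1)$, by Markov's inequality.

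    Fix $R$ for which (\ref{good}) holds on at least half of $\mathcal{Z}$, and keep only those $z$. Next discard each $z$ whose partner lies in $Z_v(X')$ for some $v=2\Phi^Tw$, with $w\in\{0,\pm1\}^m$ supported on $R$. By (R3), this removes a set of density at most $3^{s_0/10}2^{1-s_0/2}\le2^{-s_0/4}$.

    \emph{Counting.} Let $z,\tilde z$ be remaining vectors that agree outside $R$. Put $w=(z-\tilde z)/2$ and $w'=(z'-\tilde z')/2$. Then $\Phi^Tw=\Phi'^Tw'$, and $|w'|<s_0$ since $z$ was not discarded. Subtracting the second conditions in (\ref{good}) for $z$ and $\tilde z$ gives $2(1-\beta)\|D_0w\|_\infty\le0.1$. The coloring gives $\|D_1w\|_\infty\le3/4+o(1)$. So $w'=\Pi w$ by (\ref{local}).

    If $B$ is unmatched, then $w'=0$, and hence $z=\tilde z$. If $B$ is matched, then $g^{-1}z'-z=g^{-1}\tilde z'-\tilde z$, and on $E(z)$ this vector equals both $-2z$ and $-2\tilde z$. In either case $\tilde z$ agrees with $z$ on $E(z)\cap R$. So the remaining vectors have density at most $2^{-\beta u/(2\chi)}$ in each subcube with free coordinates $R$. Summing over the classes, the probability in the lemma is at most
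    \begin{equation*}
        2\chi\big(2^{-\beta u/(2\chi)}+2^{-s_0/4}\big)\le4\chi\,2^{-\beta u/(2\chi)}\le\Lambda\,2^{-u/\Lambda}.
    \end{equation*}
\end{proof}

\begin{definition}
    Let $X$ be a random sign matrix, $\F(X)$ the set of $m\times n$ sign matrices with the same $T_k$, and $X'$ a uniform element of $\F(X)$. Then $X'$ is itself a random sign matrix. Consider the following assertions, each required along every subcritical sequence:
    \begin{align*}
        \Few(a):&\quad\text{whp }\ \#\F(X)\le2^{n^a}\,\#G,\\
        \Near(a):&\quad\text{whp }\ \min_{g\in G}|gX'-X|\le n^a .
    \end{align*}
\end{definition}

\begin{lemma}\label{fewnear}
    If $1\le a<a'$, then $\Few(a)$ implies $\Near(a')$.
\end{lemma}

\begin{proof}
    Divide the columns into nearly equal blocks $J_1,\dots,J_K$, where $K$ is a constant so large that $m$ stays subcritical when two blocks are removed. Fix $l\ge2$, and let $J$ be the complement of $J_1\cup J_l$. Whp $X_J$ and $X'_J\in\F(X_J)$ are regular. Regular matrices have trivial stabilizer in $G$, so by $\Few(a)$, whp the regular elements of $\F(X_J)$ form at most $2^{n^a}$ orbits.

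    Condition on such an $X_J$. In each of these orbits, choose a representative for which Lemma \ref{rigid} holds with $g$ the identity. For a fixed representative, that lemma gives
    \begin{equation*}
        \E\big[2^{|z'-z|/(2\Lambda)}\,;\ z\text{ has a partner}\big]=O(\Lambda^2).
    \end{equation*}
    The columns of $X$ outside $J$ are independent. The probability that they all have partners, at total distance at least $U=n^a\Lambda\log n$, is thus at most $O(\Lambda^2)^n2^{-U/(2\Lambda)}=o(2^{-n^a})$. Take a union bound over the representatives and use (\ref{column}). Whp there is $g_l\in G$ such that $g_lX'$ and $X$ differ in at most $U$ entries on $J_1\cup J_l$.

    Whp any two rows of $X'_{J_1}$ agree in between a third and two thirds of their entries. The matrices $g_lX'$ and $g_2X'$ differ in at most $2U$ entries on $J_1$, so $g_l$ and $g_2$ differ in $O(U/n)$ rows. Hence $|g_2X'-X|=O(U)$.
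\end{proof}

\begin{lemma}\label{nearfew}
    Let $1<a<k$ and $\gamma=(k-a)/(2k)$. If $a'>\max(1,a-\gamma)$, then $\Near(a)$ implies $\Few(a')$.
\end{lemma}

\begin{proof}
    Divide the columns into $\lceil n^\gamma\rceil$ nearly equal blocks. For a block $J$, the design $X_J^{[k-1]}$ has $N'\asymp n^{(k-1)(1-\gamma)}$ columns, and $m\le N'^3$. Call a sign matrix \emph{good} if it is robust and the design of each block satisfies (\ref{isometry}). Goodness is invariant under $G$, and $X'$ is good whp. So whp at least half of $\F(X)$ lies in the orbits of good matrices $X''\in\F(X)$ with $|X''-X|\le n^a$. We count these $X''$.

    Call a column \emph{heavy} if $X''$ and $X$ differ there in more than $s=n^{k-1-k\gamma}$ entries. There are at most $n^{1-k\gamma}$ heavy columns, and $s\le s_0(N')$. Some block $J$ contains $O(n^{a-\gamma})$ differences. Record $J$, these differences, and the set of heavy columns. This takes $n+O(n^{a-\gamma}\log n)$ bits.

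    Two matrices with the same record agree on $J$. In any other column that is not heavy they differ in at most $2s$ entries, so they agree there by (\ref{column}) and (\ref{isometry}). They then agree on the heavy columns by (\ref{column}) and robustness.
\end{proof}

\begin{theorem}\label{unique}
    Fix $k\ge2$ and $\varepsilon>0$, and let $X$ be an $m\times n$ random sign matrix with $m\le(1-\varepsilon)m_k(n)$. Whp every $m\times n$ sign matrix $X'$ with $T_k(X')=T_k(X)$ is obtained from $X$ by permuting the rows and, if $k$ is even, changing their signs.
\end{theorem}

\begin{proof}
    A failure of uniqueness persists when rows are added. So we may take $m=\lfloor(1-\varepsilon)m_k(n)\rfloor$ and $\rho_0=1-\varepsilon/2$. The entropy in (\ref{list}) equals $\E\log\#\F(X)$. Using it with $\rho=\rho_0$, Markov's inequality gives $\Few(a)$ for some $a<k$. By Lemmas \ref{fewnear} and \ref{nearfew}, the set of $a\in(1,k)$ satisfying $\Near(a)$ is nonempty and has infimum $1$.

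    Let $X'$ be uniform in $\F(X)$. After acting on it by $G$, whp $E=X'-X$ has $|E|\le n^{1.01}$. All properties of $X'$ used below are invariant under $G$. Let $J$ be the set of columns with $|E_j|\le n^{0.02}$; it omits at most $n^{0.99}$ columns. Let $I$ be the set of nonzero rows of $E_J$, and let $S$ consist of the first $k-2$ elements of $J$.

    \emph{Whp $I$ has at most $n^{0.05}$ elements.} Fix a possible $E$ for which $I$ is larger, and put $p=\lceil n^{0.02}\rceil$. Greedily choose $j_1,\dots,j_p\in J$ so that $E_{j_l}$ is nonzero in a row where $E_S$ and $E_{j_1},\dots,E_{j_{l-1}}$ vanish. These rows show that the vectors $v_l=X^{S\cup\{j_l\}}-X'^{\,S\cup\{j_l\}}$ are linearly independent. For every other column $j$, equality of the tensors requires
    \begin{equation*}
        \langle v_l,X_j\rangle=\langle X'^{\,S\cup\{j_l\}},E_j\rangle,\qquad l=1,\dots,p .
    \end{equation*}
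    Given the columns of $X$ in $S\cup\{j_1,\dots,j_p\}$, this confines $X_j$ to an affine subspace of codimension $p$, which has probability at most $2^{-p}$. So $X+E\in\F(X)$ with probability at most $2^{-p(n-p-k)}$. There are only $2^{O(n^{1.01}\log n)}$ possible $E$.

    \emph{The rows in $I$ are permuted.} Call $\lambda\in\mathbb{Q}^m$ \emph{simple} if $|\lambda|\le n^{0.05}$ and its numerators and denominators are bounded by $2^{n^{0.1}}$. There are $2^{o(n)}$ simple vectors. For a random sign vector $z$ we have $\Prob(\langle\lambda,z\rangle=0)\le1/2$ if $\lambda\ne0$. If $|\lambda|\ge2$, then $\Prob(\langle\lambda,z\rangle\in\{\pm1\})\le3/4$, since varying two signs produces at least three values. By Chernoff's bound, whp the following hold for all simple $\lambda$:
    \begin{enumerate}
        \item[(i)] if $\lambda\ne0$, then $\lambda^TX'$ has at least $n/10$ nonzero entries;
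        \item[(ii)] if $|\lambda|\ge2$, then $\lambda^TX$ has at least $n/10$ entries outside $\{\pm1\}$.
    \end{enumerate}
    By (i) and Cramer's rule, the rows of $X'_{I,J\setminus S}$ are independent. Choose $J_0\subseteq J\setminus S$ with $X'_{I,J_0}$ square and invertible, and put $J_1=J\setminus(S\cup J_0)$. Compare the two tensors at $S\cup\{l,j\}$, for $l\in J_0$ and $j\in J_1$. The rows outside $I$ cancel, leaving
    \begin{equation*}
        P'X'_{I,J_1}=PX_{I,J_1}
    \end{equation*}
    for square sign matrices $P,P'$, with $P'$ invertible. The rows of $P'^{-1}P$ are simple by Cramer's rule. By (ii), each has a single nonzero entry, which must be $\pm1$. Since $X'$ is robust, no two rows of $X'_{J_1}$ agree up to sign. Hence $X'_{J_1}=gX_{J_1}$ for a signed permutation $g$.

    If $k$ is odd, fix $j\in J_1$, and let $w$ equal $X_j$ on the rows whose signs $g$ changes, and zero elsewhere. Equality of the tensors gives $(X_{J_1\setminus\{j\}}^{[k-1]})^Tw=0$, so $w=0$ by robustness. Thus $g\in G$ for either parity. Robustness and (\ref{column}) now give $X'=gX$ on all columns.

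    \emph{From a random $X'$ to every $X'$.} We have shown that $\E[\#(GX)/\#\F(X)]\to1$. The number of values of $T_k$ is therefore
    \begin{equation*}
        \sum_X\frac1{\#\F(X)}\ge(1-o(1))\frac{2^{mn}}{\#G}.
    \end{equation*}
    The orbits of $G$ are the multisets of size $m$ from $2^n$ objects if $k$ is odd, and from $2^{n-1}$ objects if $k$ is even. As $m^2=o(2^n)$, there are $(1+o(1))2^{mn}/\#G$ orbits. So only $o(2^{mn}/\#G)$ orbits share their tensor with another orbit, and these contain $o(2^{mn})$ matrices.
\end{proof}

\section{Hypergraphs and thresholds}

\begin{definition}
    A \emph{random hypergraph} has $m$ independent edges, each a uniform subset of the $n$ nodes. A hypergraph is \emph{determined at order} $k$ if no other hypergraph with $m$ edges on the same nodes has the same $\C^k_\I$.
\end{definition}

\begin{theorem}\label{main}
    Fix $k\ge2$ and $\varepsilon>0$, and consider a random hypergraph as $n\to\infty$.
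    \begin{enumerate}
        \item[(a)] If $m\le(1-\varepsilon)m_k(n)$, then whp it is determined at order $k$. If $m\ge(1+\varepsilon)m_k(n)$, then whp it is not.
        \item[(b)] If $m=O(m_k(n))$, then $H(\C^k_\I)=(1+o(1))\,n\min(m,m_k(n))$.
        \item[(c)] If $m\ge(1+\varepsilon)m_k(n)$, then the mutual information between $s_1$ and $\C^k_\I$ is $o(n)$. For any fixed $\delta>0$ and any list of $2^{o(n)}$ sets computed from $\C^k_\I$, whp only $o(m)$ edges are within Hamming distance $(1/2-\delta)n$ of the list.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Write $m_k=m_k(n)$, and pass to sign matrices by Lemma \ref{signs}.

    (a) Below the threshold, by Theorem \ref{unique}, whp any competitor is $gX$ for some $g\in G$. Equality of $T_{k-1}$ says that $\Phi^Tg^T\one=\Phi^T\one$. By Lemma \ref{sparse}(c), whp this forces $g^T\one=\one$, so $g$ is a permutation.

    Above the threshold it suffices to take $m=\lceil(1+\varepsilon)m_k\rceil$, since adding edges preserves a failure of uniqueness. The vector $(T_1,\dots,T_k)$ has $L=(1+o(1))n^k/k!$ integer entries, each a sum of $m$ independent signs. Whp it lies in the ball of radius $\sqrt{Lm\log n}$, which contains $O(\sqrt{m\log n})^L=2^{(1+o(1))nm_k}$ integer points. Each point comes from at most $m!$ matrices that are determined at order $k$, and $m!\,2^{(1+o(1))nm_k}=o(2^{mn})$.

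    (b) Let $h(m)=H(\C^k_\I)$. The mutual information between $s_1$ and $\C^k_\I$ equals $h(m)-h(m-1)$. Adding an independent edge cannot increase it, so $h$ is nondecreasing and concave. For fixed $\rho<1$ and $m=\lfloor\rho m_k\rfloor$, the bound (\ref{list}) gives $h(m)=(1-o(1))mn$. Concavity and monotonicity give the lower bound for all $m$, on letting $\rho\to1$. For the upper bound, $h(m)\le mn$, and $h(m)\le L(\frac12\log m+O(1))$.

    (c) By (b), $h$ grows by $o(nm_k)$ between $m_k$ and $(1+\varepsilon)m_k$. By concavity, all its later increments are $o(n)$. Let $p$ be the probability that $s_1$ is within distance $(1/2-\delta)n$ of the list. For an edge independent of the tensor, this probability would be $p_0\le2^{o(n)}\exp(-2\delta^2n)$. Data processing gives $p\log(1/p_0)\le o(n)+1$, so $p=o(1)$. Symmetry of the edges and Markov's inequality finish the proof.
\end{proof}

Two consequences for co-occurrence statistics:

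\begin{remark}
    For fixed $\alpha>0$ and $m=\lfloor n^\alpha\rfloor$, whp the least order $k\ge2$ that determines the hypergraph is $\lceil\alpha\rceil+1$. Every co-occurrence of higher order can then be computed from this one tensor. For example, triples suffice for $n^2$ edges.
\end{remark}

\begin{remark}
    The multivariate pointwise mutual information and the fiber embeddings of order $k$ in \cite{Bischof} are functions of $\C^k_\I$. Above the threshold they therefore carry $o(n)$ bits about any given edge. Below it, publishing the exact counts discloses every edge to a reader with unlimited computing power.
\end{remark}

The closest earlier results that we know are the following.

\begin{remark}
    For $k\ge3$ the generic symmetric rank is $(1+o(1))n^{k-1}/k!$. Below it, \cite{COV} prove that a generic complex decomposition is unique, with a few exceptions. Genericity does not cover sign vectors. For random sign vectors and $k\in\{3,4\}$, \cite{JMX} recover the components approximately for $m$ up to $n^{k-1}/\operatorname{polylog}n$. Theorem \ref{unique} gives exact recovery in every order, up to $\frac{k-1}2\log n$ times the generic rank, and the counting in Theorem \ref{main}(a) shows that this is sharp. The uniqueness is among decompositions into $m$ sign vectors. A related linear question, the independence of random Boolean tensor powers, is settled by \cite{Luh}.
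\end{remark}

\begin{remark}
    For pairwise counts, \cite{KK} study distinct binary matrices with the same Gram matrices. \cite{BGP} and \cite{BGPY} find thresholds for recovering a random hypergraph with edges of a fixed size from its pairwise projection, including all-or-nothing transitions. In our model the edges contain about half of the nodes, so each count mixes a constant fraction of all the edges.
\end{remark}

\begin{remark}
    Our proof gives no efficient algorithm. \cite{Wein} proves that low-degree polynomials fail beyond roughly $n^{k/2}$ components in a closely related model, which suggests that none exists near $m_k(n)$ for $k\ge3$.
\end{remark}

We leave open the corresponding thresholds for sparse edges, and for orders $k$ that grow with $n$.

\appendix

\section{Examples}\label{A1}

Consider the even and the odd subsets of three nodes:
\begin{equation*}
    \I=\begin{bmatrix}0&0&0\\1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
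    \I'=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&1\end{bmatrix},\qquad
    \C^2_\I=\C^2_{\I'}=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.
\end{equation*}
Neither is determined at order $2$. Order $3$ separates them, as the count of all three nodes is $0$ in one and $1$ in the other. In signs, both have $T_1=T_2=0$, while $T_3$ is $-4$ and $4$.

For $k=3$, the induction in Theorem \ref{entropy} uses $r\approx n^{1/3}$ and $\ell\approx\frac13\log n$. To leading order its three levels are:
\begin{center}
    \begin{tabular}{c|c|c|c|c}
        $d$ & observation & edges $M_d(n)$ & counts per new node & bits per count\\\hline
        $3$ & $\one^TX^{[3]}$ & $\ell n^2/2$ & $n^2/2$ & $3\ell$\\
        $2$ & $A_1^TX^{[2]}$ & $\ell n^{4/3}$ & $n^{4/3}$ & $2\ell$\\
        $1$ & $(A_1\bullet A_2)^TX$ & $\ell n^{2/3}$ & $n^{2/3}$ & $\ell$
    \end{tabular}
\end{center}
In the first line, the leading $\ell$ bits of each new count supply the $\ell n^2/2$ bits of the new column. The other $2\ell$ bits, collected over $r$ new nodes, total $\ell n^{7/3}$ bits. This is the information in $\ell n^{4/3}$ edges, which is the problem in the second line. The same division leads to the third line, which is coin weighing with a known design.

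\end{document}
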